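\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\step}[1]{\medskip\noindent$\bullet$ \textbf{#1}}
\DeclareMathOperator{\diag}{diag}

\title{\bf Asymptotic Normality of Stochastic SQP with Momentum:\\
A Short Proof by Pathwise Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

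\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Gao, Ng, Mahoney and Na
that the last primal-dual iterate of stochastic sequential quadratic programming
(SSQP) with gradient momentum is asymptotically normal under equality and
inequality constraints. One algebraic identity removes the momentum, and one
comparison lemma, applied path by path, supplies the error bounds. The proof
needs no stopping time, no induction on rates and no nested sums of weights, and
it slightly widens the admissible range of parameters. Like the original proof,
it uses Lipschitz continuity of the Hessians at the solution. The original
statement does not list this condition, and we show by an example that the
statement is false without it.
\end{abstract}

\noindent{\it Keywords:} stochastic SQP; gradient momentum; central limit
theorem; Chung's lemma

\section{Introduction}\label{sec:1}

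Consider minimizing an expected loss subject to equations and bounds:
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x)=\E[F(x;\zeta)]\qquad\text{s.t.}\qquad c(x)=0,\quad
\ell\le x\le u,
\end{equation}
where $f$, $F(\cdot;\zeta)$ and $c:\R^d\to\R^m$ are of class $C^2$ and need not
be convex. Gao, Ng, Mahoney and Na \cite{GNMN} proposed an online SSQP method
for \eqref{eq:problem}. Each iteration draws one sample $\zeta_k$, updates the
averaged gradient
\begin{equation}\label{eq:g}
\bar g_k=(1-\beta_k)\bar g_{k-1}+\beta_k\nabla F(x_k;\zeta_k),
\end{equation}
and moves, with a stepsize close to $\alpha_k\ll\beta_k$, along the solution of
a quadratic program built from $\bar g_k$. Their main theorem
\cite[Section 4.1]{GNMN} says that the last primal-dual iterate is
asymptotically normal at scale $\sqrt{\alpha_k}$. For $\alpha_k=1/(k+1)$, the
limiting covariance attains their local minimax lower bound.

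The proof in \cite{GNMN} occupies Appendices C.6--C.8 and D.6--D.12 there. It
uses nine lemmas, together with two more imported from \cite{NM,Na}. Its length
has two causes. First, the errors of $\bar g_k$ are dependent, so unrolling the
algorithm produces nested sums of weights whose squares and cubes must be
estimated. Second, the method behaves like Newton's method only after a random
time, which is handled by a stopping time and an induction on stopped moments.
We address the following question: \emph{can the theorem be reduced directly to
the central limit theorem for a single moving average of martingale
differences?}

\subsection{Backbone: an identity and a comparison}\label{sec:1.1}

It can, by two observations. The first is that \eqref{eq:g} may be rewritten as
\begin{equation}\label{eq:identity}
\bar g_k=\nabla F(x_k;\zeta_k)-\frac{1-\beta_k}{\beta_k}\,(\bar g_k-\bar g_{k-1}).
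\end{equation}
So the averaged gradient is the fresh gradient plus a term that nearly
telescopes. A negligible shift of the iterate absorbs this term, and the shifted
iterate follows a recursion without momentum.

The second concerns inequalities $v_k\le(1-a_k)v_{k-1}+a_kX_k$ that hold only
after a random time. On each path, such a $v_k$ is at most a constant times the
solution of the corresponding linear \emph{equation}, started at a deterministic
time. The moments of that solution are easy to bound, and a finite random
constant does not affect boundedness in probability. Hence we never take an
expectation of an iterate, and nothing has to be stopped.

\subsection{Related literature and contribution}

The ingredients have a long history. Shifting the iterate by a multiple of the
momentum is standard for the heavy-ball method \cite{GFJ,SGD}; see \cite{SDDG}
for a recent use with averaged iterates. Substituting the fast recursion into
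the slow one, as \eqref{eq:identity} does, is also a basic device in the limit
theory of two-time-scale stochastic approximation \cite{KT,MP}. The
deterministic half of our comparison lemma is Chung's lemma \cite{Chung}.
Measuring remainders by the product of an almost surely bounded factor and an
$L^q$-bounded factor follows Fort \cite{Fort}. Comparison with a linear
recursion is the classical route to normality \cite{Fabian,Fort,LP}, and our
active-set argument is the usual one for SQP \cite{Robinson,NW}, also used in
\cite{GNMN}.

Later work on momentum treats averaged iterates under equality constraints
\cite{YN}, sketched Newton methods \cite{WYN}, and averaged Adam-type iterates
in the opposite regime $\beta_k\ll\alpha_k$ \cite{AH}. We know of no other proof
of the theorem of \cite{GNMN}.

Our contribution is an arrangement of these tools that proves the whole theorem,
including random stepsizes and inactive multipliers, from three short lemmas.
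Beyond textbook facts, the only result we import is the martingale central limit
theorem. One parameter restriction of \cite{GNMN} disappears and two are
relaxed. Separately, we show that a smoothness condition used in both proofs
cannot be dropped. We do not revisit the lower bound or the global convergence
analysis of \cite{GNMN}, on which the theorem does not depend.

\subsection{Organization and notation}

Sections \ref{sec:2} and \ref{sec:3} describe the target solution and the
method. Section \ref{sec:4} states the results, and Section \ref{sec:5}
concludes. The complete proof is in Appendices \ref{app:A} and \ref{app:B}.
Appendix \ref{app:C} contains the counterexample and is not needed for the
proof.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and abbreviate
$\nabla f_k=\nabla f(x_k)$, $\nabla f^\star=\nabla f(x^\star)$, and so on. The
symbol $\E_k$ denotes expectation given everything that precedes the draw of
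$\zeta_k$. For random sequences, $O(\cdot)$, $o(\cdot)$ and ``for large $k$''
are meant almost surely, with constants and thresholds that may depend on the
path. The symbol $O_p(\cdot)$ denotes boundedness in probability. A vector in
$\R^d$ is padded with zeros when it is used as a primal-dual vector.

\section{Preliminaries}\label{sec:2}

Let $x^\star$ be a KKT point of \eqref{eq:problem}, with multipliers
$\lambda^\star\in\R^m$ for the equations and $\mu^\star\in\R^{2d}$ for the
bounds $(\ell-x;\,x-u)\le0$. Let $\cA$ index the bounds that are active at
$x^\star$, and let $\cA^-$ index the others. We collect the active constraints
and their multipliers:
\[
h(x)=\big(c(x);\,[\ell-x;\,x-u]_{\cA}\big),\qquad J(x)=\nabla h(x),\qquad
y=(\lambda,\mu_{\cA}),\qquad w=(x,y).
\]
The Lagrangian $\cL(w)=f(x)+y^\top h(x)$ then satisfies $\nabla\cL(w^\star)=0$.

\begin{assumption}[Regular solution]\label{ass:reg}
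The Jacobian $J^\star$ has full row rank (LICQ), $\mu^\star_{\cA}>0$ (strict
complementarity), and $\nabla_x^2\cL^\star$ is positive definite on
$\ker J^\star$ (second-order sufficiency).
\end{assumption}

We use two textbook facts. A KKT point with these three properties is a strict
local solution \cite[Theorem 12.6]{NW}. A matrix
$\left(\begin{smallmatrix}B&J^\top\\J&0\end{smallmatrix}\right)$ is invertible
if $J$ has full row rank and $B$ is positive definite on $\ker J$
\cite[Lemma 16.1]{NW}. In particular, we may define
\[
H^\star=\nabla^2\cL(w^\star),\qquad
\Sigma^\star=\diag\big(\mathrm{Cov}(\nabla F(x^\star;\zeta)),\,0\big),\qquad
\Omega^\star=(H^\star)^{-1}\Sigma^\star(H^\star)^{-1}.
\]

\section{SSQP with Momentum}\label{sec:3}

We recall the method from \cite[Sections 3.1 and 4.1]{GNMN}. Its parameters are
$\tau\in(0,1)$, $\psi\ge0$, $p\ge1$ and
\[
\alpha_k=\iota_1(k+1)^{-b_1},\qquad \beta_k=\iota_2(k+1)^{-b_2},\qquad
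\gamma_k=\iota_3(k+1)^{-b_3},
\]
where throughout $\iota_1,\iota_2,\iota_3>0$ and $b_1,b_2,b_3\in(1/2,1]$. At
$(x_k,\lambda_k,\mu_k)$, the method draws an independent sample $\zeta_k$,
updates $\bar g_k$ by \eqref{eq:g}, and sets
\[
\bar Q_k=(1-\gamma_k)\bar Q_{k-1}+\gamma_k\nabla^2F(x_k;\zeta_k),\qquad
\tilde B_k=\bar Q_k+\sum_{i=1}^m[\lambda_k]_i\nabla^2c_i(x_k).
\]
It modifies $\tilde B_k$ to a symmetric matrix $\bar B_k$ and solves
\begin{equation}\label{eq:QP}
\min_{\Delta x}\ \bar g_k^\top\Delta x+\tfrac12\Delta x^\top\bar B_k\Delta x
\qquad\text{s.t.}\qquad \theta_kc_k+\nabla c_k\Delta x=0,\quad
\ell\le x_k+\Delta x\le u,
\end{equation}
where $\theta_k$ is the largest of $1,\tau,\tau^2,\dots$ that makes
\eqref{eq:QP} feasible. With the primal-dual solution
$(\Delta x_k,\hat\lambda_k,\hat\mu_k)$ and any, possibly random, stepsize
$\bar\alpha_k\in[\alpha_k,\alpha_k+\psi\alpha_k^p]$, the next iterate is
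\begin{equation}\label{eq:update}
(x_{k+1},\lambda_{k+1},\mu_{k+1})=(x_k,\lambda_k,\mu_k)
+\bar\alpha_k(\Delta x_k,\ \hat\lambda_k-\lambda_k,\ \hat\mu_k-\mu_k).
\end{equation}
We spell out the conventions under which the local analysis of \cite{GNMN} is
carried out.
\begin{enumerate}[label=(C\arabic*),itemsep=0pt]
\item The matrices $\bar B_k$ are bounded. They are uniformly positive definite
on the null space of the Jacobian of the equations and of those bounds whose
slack at $x_k$ is at most $\epsilon$. Here $\epsilon>0$ is smaller than every
nonzero slack at $x^\star$.
\item No modification is made when none is needed: $\bar B_k=\tilde B_k$ once
$(x_k,\tilde B_k)$ is close enough to $(x^\star,\nabla_x^2\cL^\star)$.
\item If \eqref{eq:QP} has several local solutions, the one nearest the origin
is used.
\end{enumerate}

\section{Asymptotic Normality}\label{sec:4}

\subsection{The limit theorem for the last iterate}

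The next two assumptions, together with Assumption \ref{ass:reg}, are the
hypotheses listed in \cite{GNMN}.

\begin{assumption}[Convergence]\label{ass:conv}
$x_k\to x^\star$ almost surely.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
Let $\xi_k=\nabla F(x_k;\zeta_k)-\nabla f_k$ and
$\Xi_k=\nabla^2F(x_k;\zeta_k)-\nabla^2f_k$. Then $\E_k\xi_k=0$ and
$\E_k\Xi_k=0$. For some $\delta>0$, both $\E_k\|\xi_k\|^{2+\delta}$ and
$\E_k\|\Xi_k\|^2$ are bounded by a deterministic constant. Moreover,
$\E_k[\xi_k\xi_k^\top]\to\mathrm{Cov}(\nabla F(x^\star;\zeta))$ as
$x_k\to x^\star$.
\end{assumption}

Under these assumptions the method eventually becomes a perturbed Newton
iteration. Let
\[
e_k=\bar g_k-\nabla f_k,\qquad
H_k=\begin{pmatrix}\bar B_k&J_k^\top\\J_k&0\end{pmatrix}.
\]

\begin{lemma}\label{lem:newton}
Under Assumptions \ref{ass:reg}, \ref{ass:conv} and \ref{ass:noise}, almost
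surely $w_k\to w^\star$ and $\bar Q_k\to\nabla^2f^\star$. For large $k$, we have
$\bar B_k=\tilde B_k$ and
\begin{equation}\label{eq:newton}
w_{k+1}=w_k-\bar\alpha_kH_k^{-1}\big(\nabla\cL(w_k)+e_k\big),\qquad
[\mu_{k+1}]_{\cA^-}=(1-\bar\alpha_k)[\mu_k]_{\cA^-}.
\end{equation}
\end{lemma}

The last assumption is not listed in the theorem of \cite{GNMN}, but its proof
relies on it. The two inequalities appear in conditions (b) and (c) of the
stopping time in \cite[Appendix C.8]{GNMN}, where they are taken to hold
eventually. Proposition \ref{prop:counter} below shows that the theorem is false
if the assumption is omitted.

\begin{assumption}[Smoothness]\label{ass:lip}
There is $\Upsilon>0$ such that, for $w=(x,y)$ near $w^\star$,
\[
\|\nabla^2f(x)-\nabla^2f^\star\|\le\Upsilon\|x-x^\star\|,\qquad
\|\nabla^2\cL(w)-H^\star\|\le\Upsilon\|w-w^\star\|.
\]
\end{assumption}

\begin{theorem}\label{thm:main}
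Let Assumptions \ref{ass:reg}, \ref{ass:conv}, \ref{ass:noise} and \ref{ass:lip}
hold, and suppose that
\begin{equation}\label{eq:par}
b_2<b_1,\qquad p>\frac32-\frac{b_2}{2b_1},\qquad
\iota_1>\frac12\ \text{ if }b_1=1,\qquad
\iota_3>\frac{b_1-b_2}{2}\ \text{ if }b_3=1.
\end{equation}
Then
\[
\frac{w_k-w^\star}{\sqrt{\bar\alpha_k}}\dto\cN(0,\eta\,\Omega^\star),\qquad
\eta=\begin{cases}1/2&\text{if }b_1<1,\\
\iota_1/(2\iota_1-1)&\text{if }b_1=1.\end{cases}
\]
Almost surely, $\|[\mu_k]_{\cA^-}\|$ is $o(k^{-b})$ for every $b>0$ if $b_1<1$,
and is $O(k^{-\iota_1})$ if $b_1=1$.
\end{theorem}

Taking $\iota_1=b_1=1$ gives the case that \cite{GNMN} show to be minimax
optimal.

\begin{corollary}
In Theorem \ref{thm:main}, if $\alpha_k=1/(k+1)$, then
$\sqrt k\,(w_k-w^\star)\dto\cN(0,\Omega^\star)$.
\end{corollary}

The conclusions are those of \cite{GNMN}, and \eqref{eq:par} covers all of their
parameter choices. Their condition $b_1>(2-2\delta)/(2+\delta)$ is not needed.
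Their thresholds $2/3$ for $\iota_1$ and $b_1/4$ for $\iota_3$ are lowered to
$1/2$ and $(b_1-b_2)/2$.

\subsection{The role of Hessian smoothness}

Without momentum, a consistent Hessian estimate suffices for normality, at any
rate of convergence \cite{LP}. With momentum, the Hessian error multiplies
$e_k$. This has size $\sqrt{\beta_k}\gg\sqrt{\alpha_k}$ and is largely
determined by the past, so a slowly vanishing Hessian error can turn it into a
drift. A similar loss of rate is known for two-time-scale schemes whose drift is
not smooth enough \cite{HLZ,SA}.

\begin{proposition}\label{prop:counter}
There is a problem \eqref{eq:problem} with linear $F(\cdot;\zeta)$ and $C^2$
constraints, and an initialization, with the following property. For
$\bar\alpha_k=\alpha_k=\frac34(k+1)^{-1}$, $\beta_k=(k+1)^{-2/3}$ and
$\gamma_k=(k+1)^{-1}$, Assumptions \ref{ass:reg}, \ref{ass:conv} and
\ref{ass:noise} hold, but $\|w_k-w^\star\|/\sqrt{\alpha_k}\to\infty$ in
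probability.
\end{proposition}

These sequences satisfy both \eqref{eq:par} and the conditions of \cite{GNMN},
with $p=2$.

\section{Conclusion and Future Work}\label{sec:5}

We have shown that the SSQP error equals a linear image of one moving average of
the gradient noise, up to a negligible remainder; see \eqref{eq:linear}. The
limit theorem of \cite{GNMN} follows at once. It remains to find the weakest
modulus of continuity of the Hessians under which the theorem holds. Also, our
constants depend on the path, so a finite-sample normal approximation would
require further work, starting with a tail bound for the time at which the
active set is identified.

\appendix
\numberwithin{equation}{section}

\section{Preparatory Definitions and Lemmas}\label{app:A}

\begin{definition}[cf.\ \cite{Fort}]
For $q\in\{1,2\}$, we write $X_k=O_q(k^{-s})$ if $\|X_k\|=O(Y_k)$ almost surely
for some random variables $Y_k\ge0$ with $(\E Y_k^q)^{1/q}=O(k^{-s})$.
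\end{definition}

This property is preserved by sums, index shifts and pathwise $O(\cdot)$ bounds.
By Cauchy--Schwarz, $O_2$ implies $O_1$, and
$O_2(k^{-s})\,O_2(k^{-s'})=O_1(k^{-s-s'})$. Finally, $O_1$ implies $O_p$ by
Markov's inequality, because $\sup_{k\ge1}\|X_k\|/(Y_k+k^{-s})$ is a finite
random variable.

\begin{lemma}[Comparison]\label{lem:comp}
Let $a_k\to0$ be deterministic with $\liminf ka_k>s\ge0$. Let $v_k,X_k\ge0$
satisfy
\[
v_k\le(1-a_k)v_{k-1}+a_kX_k\qquad\text{for large }k.
\]
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For deterministic sequences, $X_k=O(k^{-s})$ implies $v_k=O(k^{-s})$, and
likewise with $o$ in place of $O$.
\item For random sequences, $X_k=O_q(k^{-s})$ implies $v_k=O_q(k^{-s})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $\kappa\in(0,1)$ with $(1-\kappa)\liminf ka_k>s$. Then
$(\frac{k}{k-1})^s(1-a_k)\le1-\kappa a_k$ for large $k$. So for any
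$C>\limsup k^sX_k$ and large $k$,
\[
k^sv_k-C/\kappa\le(1-\kappa a_k)\big\{(k-1)^sv_{k-1}-C/\kappa\big\}.
\]
Since $\sum a_k=\infty$, we get $\limsup k^sv_k\le C/\kappa$, which gives both
claims.

(b) Let $Y_k$ be as in the definition. Fix a deterministic $k_0$ such that
$0<a_k<1$ and $\E Y_k^q<\infty$ for $k>k_0$. Define $U_{k_0}=1$ and
$U_k=(1-a_k)U_{k-1}+a_kY_k$, so that $U_k>0$. Minkowski's inequality and (a)
give $(\E U_k^q)^{1/q}=O(k^{-s})$. On a given path, choose $K\ge k_0$ and $C$
such that the recursive inequality and $X_k\le CY_k$ hold for $k>K$. Enlarge $C$
so that $v_K\le CU_K$. By induction, $v_k\le CU_k$ for all $k\ge K$.
\end{proof}

We use the martingale central limit theorem in the following form
(\cite[Corollary 3.1]{HH}, with Lyapunov's condition and the Cram\'er--Wold
device). Let $\xi_i$ be square-integrable martingale differences and let
$c_{ik}$ be deterministic weights. Suppose that, in probability,
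$\sum_{i\le k}c_{ik}^2\E_i[\xi_i\xi_i^\top]$ tends to a constant matrix $S$ and
$\sum_{i\le k}|c_{ik}|^{2+\delta}\E_i\|\xi_i\|^{2+\delta}\to0$ for some
$\delta>0$. Then $\sum_{i\le k}c_{ik}\xi_i\dto\cN(0,S)$.

\begin{lemma}[Moving averages of noise]\label{lem:noise}
Let $a_k=\iota(k+1)^{-b}$ with $\iota>0$ and $b\in(1/2,1]$, and put
$A=\lim ka_k\in(0,\infty]$. Let $\xi_k$ be martingale differences in a Euclidean
space with $\E_k\|\xi_k\|^2\le\sigma^2$, and define
\[
N_k=(1-a_k)N_{k-1}+a_k\xi_k,\qquad N_{-1}=0.
\]
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $N_k\to0$ almost surely, and $N_k=O_2(k^{-s})$ whenever $0\le s\le b/2$
and $s<A$.
\item Suppose also that $A>b/2$, that $\E_k\|\xi_k\|^{2+\delta}$ is bounded, and
that $\E_k[\xi_k\xi_k^\top]$ tends almost surely to a constant $\Sigma$. Then
$N_k/\sqrt{a_k}\dto\cN(0,\eta\Sigma)$ with $\eta=(2-b/A)^{-1}$.
\end{enumerate}
\end{lemma}

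\begin{proof}
Since $1-(1-a_k)^r\sim ra_k$, Lemma \ref{lem:comp}(a) applies to recursions with
factor $(1-a_k)^r$ for every exponent below $rA$.

(a) We have $\E_k\|N_k\|^2\le(1-a_k)^2\|N_{k-1}\|^2+\sigma^2a_k^2$. Taking
expectations and applying Lemma \ref{lem:comp}(a) gives
$\E\|N_k\|^2=O(k^{-2s})$. Moreover, $\|N_k\|^2+\sigma^2\sum_{j>k}a_j^2$ is a
nonnegative supermartingale once $a_k\le1$. Its mean tends to zero, so it tends
to zero almost surely.

(b) Write $N_k=\sum_{i\le k}a_{ik}\xi_i$ with
$a_{ik}=a_i\prod_{j=i+1}^k(1-a_j)$. For large $k$, the sums
$\Gamma_k=\sum_{i\le k}a_{ik}^2\E_i[\xi_i\xi_i^\top]$ and
$\Lambda_k=\sum_{i\le k}|a_{ik}|^{2+\delta}$ satisfy
\[
\Gamma_k=(1-a_k)^2\Gamma_{k-1}+a_k^2\Sigma+o(a_k^2),\qquad
\Lambda_k=(1-a_k)^{2+\delta}\Lambda_{k-1}+a_k^{2+\delta}.
\]
From $a_{k-1}=a_k+(b/A)a_k^2+o(a_k^2)$ we get
$\eta a_k=(1-a_k)^2\eta a_{k-1}+a_k^2+o(a_k^2)$. Hence
\[
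\|\Gamma_k-\eta a_k\Sigma\|\le(1-a_k)^2\|\Gamma_{k-1}-\eta a_{k-1}\Sigma\|
+o(a_k^2).
\]
Since $b<2A$, Lemma \ref{lem:comp}(a) gives $\Gamma_k=\eta a_k\Sigma+o(a_k)$
almost surely and $\Lambda_k=o(a_k^{1+\delta/2})$. These are the two conditions
of the martingale central limit theorem for $c_{ik}=a_{ik}/\sqrt{a_k}$.
\end{proof}

\section{Proofs of Main Results}\label{app:B}

We apply Lemma \ref{lem:noise} to three averages. Let $N_k^\alpha$ and
$N_k^\beta$ be the moving averages of the gradient noise $\xi_k$ with weights
$\alpha_k$ and $\beta_k$. Let $N_k^\gamma$ be the moving average of the Hessian
noise $\Xi_k$ with weights $\gamma_k$; here the lemma is used with the Frobenius
norm.

\subsection{Proof of Lemma \ref{lem:newton}}

\noindent$\bullet$ \textbf{The averages converge.}
The matrix $P_k=\bar Q_k-\nabla^2f^\star-N_k^\gamma$ satisfies
\begin{equation}\label{eq:P}
P_k=(1-\gamma_k)P_{k-1}+\gamma_k(\nabla^2f_k-\nabla^2f^\star).
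\end{equation}
Lemma \ref{lem:comp}(a), applied on each path with $s=0$, gives $P_k\to0$, and
Lemma \ref{lem:noise}(a) gives $N_k^\gamma\to0$. Thus
$\bar Q_k\to\nabla^2f^\star$. In the same way $\bar g_k\to\nabla f^\star$.

\step{The subproblem becomes a linear system.}
For large $k$, the bounds selected in (C1) are exactly those in $\cA$. So $H_k$
is bounded and all its limit points are invertible, whence $H_k^{-1}=O(1)$.
Consider the system
\begin{equation}\label{eq:system}
H_k\begin{pmatrix}\Delta x\\ \hat y-y^\star\end{pmatrix}
=-\begin{pmatrix}\bar g_k+J_k^\top y^\star\\ h(x_k)\end{pmatrix}.
\end{equation}
Its right side tends to $-\nabla\cL(w^\star)=0$, so its solution
$(\Delta x,\hat y)$ tends to $(0,y^\star)$. For large $k$, therefore,
$x_k+\Delta x$ meets the bounds in $\cA$ with equality and the others strictly,
and the bound multipliers in $\hat y$ are positive. Also
$c_k+\nabla c_k\Delta x=0$, so $\theta_k=1$. Thus $\Delta x$ is a KKT point of
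\eqref{eq:QP}, and by (C1) it is a strict local solution.

By (C3), the solution $\Delta x_k$ used by the method also tends to zero. For
large $k$ the bounds in $\cA^-$ are then inactive at $x_k+\Delta x_k$, so
$[\hat\mu_k]_{\cA^-}=0$. With $\hat y_k=(\hat\lambda_k,[\hat\mu_k]_{\cA})$,
stationarity in \eqref{eq:QP} reads
\[
J_k^\top(\hat y_k-y^\star)=-(\bar g_k+J_k^\top y^\star)-\bar B_k\Delta x_k\to0.
\]
By LICQ, $\hat y_k\to y^\star$. By strict complementarity, all bounds in $\cA$
are then active at $x_k+\Delta x_k$ for large $k$. So $(\Delta x_k,\hat y_k)$
solves \eqref{eq:system}. Since $y^\star$ cancels from \eqref{eq:system}, we may
replace it by $y_k$ on both sides, and \eqref{eq:update} becomes
\eqref{eq:newton}.

\step{The multipliers converge.}
We have
$y_{k+1}-y^\star=(1-\bar\alpha_k)(y_k-y^\star)+\bar\alpha_k(\hat y_k-y^\star)$.
Lemma \ref{lem:comp}(a), applied on each path with $s=0$, gives
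$y_k\to y^\star$. Hence $\tilde B_k\to\nabla_x^2\cL^\star$, and (C2) gives
$\bar B_k=\tilde B_k$ for large $k$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By \eqref{eq:newton} and $\bar\alpha_k\ge\alpha_k$, we have
$\|[\mu_k]_{\cA^-}\|=O(\exp(-\sum_{j<k}\alpha_j))$. Since
$\sum_{j<k}\alpha_j\ge\iota_1\int_1^{k+1}t^{-b_1}dt$, this proves the claim on
the inactive multipliers.

For the remaining components, put
\[
z_k=H^\star(w_k-w^\star),\qquad
\chi_k=\alpha_k^{p-1}+\|z_k\|+\|\bar Q_k-\nabla^2f^\star\|.
\]
Condition \eqref{eq:par} implies $p>1$, so $\chi_k\to0$ by Lemma
\ref{lem:newton}. For large $k$ we have
$H_k=\nabla^2\cL(w_k)+\diag(\bar Q_k-\nabla^2f_k,0)$. Assumption \ref{ass:lip}
therefore gives $H_k=H^\star+O(\chi_k)$, as well as
$\nabla\cL(w_k)=z_k+O(\|z_k\|^2)$. In particular,
$\bar\alpha_kH^\star H_k^{-1}=\alpha_k(I+O(\chi_k))$. Multiplying
\eqref{eq:newton} by $H^\star$ yields
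\begin{equation}\label{eq:z}
z_{k+1}=(1-\alpha_k)z_k-\alpha_ke_k+\alpha_kR_k,\qquad
R_k=O\big(\chi_k(\|z_k\|+\|e_k\|)\big).
\end{equation}

\step{Step 1: a crude rate.}
Let $r_k=e_k-N_k^\beta$. The noise cancels from its recursion: by \eqref{eq:g},
\[
r_{k+1}=(1-\beta_{k+1})(r_k+\nabla f_k-\nabla f_{k+1}).
\]
Now $\nabla f$ is Lipschitz near $x^\star$, and \eqref{eq:z} gives
$\|z_{k+1}-z_k\|\le2\alpha_k(\|z_k\|+\|e_k\|)$ for large $k$. So there is a
deterministic $C$ such that, for any fixed $\nu\in(0,1)$ and large $k$,
\begin{align*}
\|r_{k+1}\|&\le(1-\beta_{k+1})\|r_k\|+C\alpha_k(\|z_k\|+\|e_k\|),\\
\|z_{k+1}\|&\le(1-\alpha_k+\nu\alpha_k)\|z_k\|+2\alpha_k\|e_k\|.
\end{align*}
Take $\nu=(1-b_2)/(1+C)$ and $V_k=\|z_k\|+\nu\|r_k\|$. Then, for large $k$,
\begin{align*}
V_{k+1}&\le(1-b_2\alpha_k)\|z_k\|+(1-\beta_{k+1})\nu\|r_k\|
+3\alpha_k(\|r_k\|+\|N_k^\beta\|)\\
&\le(1-b_2\alpha_k)V_k+3\alpha_k\|N_k^\beta\|,
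\end{align*}
where the second line uses $\alpha_k=o(\beta_{k+1})$. Since $b_2<1$, Lemma
\ref{lem:noise}(a) gives $N_k^\beta=O_2(k^{-b_2/2})$. Since
$\lim kb_2\alpha_k>b_2/2$, Lemma \ref{lem:comp}(b) gives the same rate for
$V_k$. Writing $g_k=\bar g_k-\nabla f^\star=e_k+O(\|z_k\|)$, we conclude that
\begin{equation}\label{eq:crude}
z_k,\ e_k,\ g_k=O_2(k^{-b_2/2}).
\end{equation}

\step{Step 2: the remainder is negligible.}
By \eqref{eq:par} and $1/2<b_2<b_1\le1$, we can fix $s$ with
\[
\frac{b_1-b_2}{2}<s<\min\Big\{\frac14,\ \ b_1-b_2,\ \ b_1(p-1),\ \
\lim k\gamma_k,\ \ \lim k\alpha_k-\frac{b_2}{2}\Big\}.
\]
Then $s'=s+b_2/2$ satisfies $b_1/2<s'<\lim k\alpha_k$. As $s<1/4$, we have
$z_k=O_2(k^{-s})$ by \eqref{eq:crude} and $N_k^\gamma=O_2(k^{-s})$ by Lemma
\ref{lem:noise}(a). Since $\nabla^2f_k-\nabla^2f^\star=O(\|z_k\|)$, Lemma
\ref{lem:comp}(b) applied to \eqref{eq:P} gives $P_k=O_2(k^{-s})$. Also
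$\alpha_k^{p-1}=O(k^{-s})$. Thus $\chi_k=O_2(k^{-s})$, and \eqref{eq:z} and
\eqref{eq:crude} give
\begin{equation}\label{eq:R}
R_k=O_1(k^{-s'}).
\end{equation}

\step{Step 3: removing the momentum.}
With $\rho_k=\alpha_k/\beta_k-\alpha_k$, identity \eqref{eq:identity} reads
\[
\alpha_ke_k=\alpha_k\xi_k-\rho_k(g_k-g_{k-1}).
\]
Substitute this into \eqref{eq:z}. The sequence
$D_k=z_{k+1}+N_k^\alpha-\rho_kg_k$ then satisfies
\[
D_k=(1-\alpha_k)D_{k-1}+\big\{(1-\alpha_k)\rho_{k-1}-\rho_k\big\}g_{k-1}
+\alpha_kR_k.
\]
We have $\rho_k=O(k^{b_2-b_1})$, $\rho_{k-1}-\rho_k=O(k^{b_2-b_1-1})$ and
$1/k=O(\alpha_k)$. Since $s<b_1-b_2$, the coefficient in braces is
$O(\alpha_kk^{-s})$. By \eqref{eq:crude} and \eqref{eq:R},
\[
\|D_k\|\le(1-\alpha_k)\|D_{k-1}\|+\alpha_k\,O_1(k^{-s'})\qquad\text{for large }k.
\]
Lemma \ref{lem:comp}(b) gives $D_k=O_1(k^{-s'})$, and \eqref{eq:crude} gives
$\rho_kg_k=O_1(k^{-s'})$. Therefore
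\begin{equation}\label{eq:linear}
w_{k+1}-w^\star=-(H^\star)^{-1}N_k^\alpha+O_p(k^{-s'}),\qquad
k^{-s'}=o(\sqrt{\alpha_k}).
\end{equation}
By Lemma \ref{lem:noise}(b),
$N_k^\alpha/\sqrt{\alpha_k}\dto\cN(0,\eta\Sigma^\star)$ with $\eta$ as in the
theorem. Since $\bar\alpha_{k+1}/\alpha_k\to1$, Slutsky's lemma finishes the
proof. \qed

\section{Failure Without Hessian Smoothness}\label{app:C}

We prove Proposition \ref{prop:counter}. In this appendix the variable is
$(x,t,v)\in[-4,4]^3$, the sample $\zeta$ is a uniform random sign, and
\[
F=v+\zeta x,\qquad c_1=x^2/2+\phi(x,t)-v,\qquad c_2=t.
\]
The $C^2$ function $\phi$ is constructed below. It vanishes on $\{t=0\}$
together with its first two derivatives. So the origin satisfies Assumption
\ref{ass:reg} with $\lambda^\star=(1,0)$ and no active bound. Assumption
\ref{ass:noise} is clear. We start from $(0,1,0)$ with $\lambda_0=(1,0)$ and
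$\mu_0=0$. Since $\beta_0=\gamma_0=1$, we have $\bar Q_k=0$ and
$\bar g_k=(n_k,0,1)$, where $n_k=(1-\beta_k)n_{k-1}+\beta_k\zeta_k\in[-1,1]$.

\step{A biased trajectory.}
Consider the recursion
\begin{equation}\label{eq:bad}
x_{k+1}=x_k-a_k(x_k+n_k),\qquad a_k=\alpha_k(1+\sigma_k),\qquad x_0=0,
\end{equation}
where $\sigma_k$ is a function of the history $(\zeta_0,\dots,\zeta_{k-1})$. Let
$\tilde x_k$ be the solution for $\sigma\equiv0$. Then
$Z_k=\tilde x_k+n_k-\beta_k\zeta_k$ is also a function of this history. Put
$\varepsilon_k=(k+1)^{-0.1}/8$. We choose $\sigma_k$ inductively so that
\[
\varepsilon_k<|\sigma_k|<2\varepsilon_k,\qquad \sigma_kZ_k\ge0,
\]
and so that $x_{k+1}$ takes distinct values on its $2^{k+1}$ histories.

This is possible for the following reason. Histories that differ only in
$\zeta_k$ always give different values of $x_{k+1}$. For histories that differ
earlier, a coincidence is an affine equation in their two values of $\sigma_k$.
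The equation is nontrivial, since by induction it fails at $(-1,-1)$. Finitely
many hyperplanes cannot cover an open box of admissible choices.

Since $0<a_k<1$, we have $|x_k|\le1$. Lemmas \ref{lem:noise}(a) and
\ref{lem:comp}(a) give $n_k\to0$ and then $x_k\to0$, almost surely.

\step{Construction of $\phi$.}
The numbers $t_k=\prod_{j<k}(1-\alpha_j)$ decrease strictly to zero. Choose
smooth functions $\pi_k:\R\to[0,1]$ with disjoint compact supports in
$(0,\infty)$ and with $\pi_k=1$ near $t_k$. Fix a smooth, compactly supported
$\omega$ with $\omega(x)=x^2/2$ near zero, and let
\[
\phi_k(x)=\sum_{\text{histories}}\Big(\frac1{1+\sigma_k}-1\Big)\,
r^2\,\omega\Big(\frac{x-x_k}{r}\Big).
\]
For small $r$ these bumps are disjoint. Then $\phi_k=\phi_k'=0$ and
$1+\phi_k''=(1+\sigma_k)^{-1}$ at every value of $x_k$. As $r\to0$, both
$\phi_k$ and $\phi_k'$ tend to zero uniformly, while
$|\phi_k''|\le C\varepsilon_k$ with $C$ depending only on $\omega$. So we can
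choose $r$, depending on $k$, such that $\pi_k(t)\phi_k(x)$ has $C^2$ norm
$O(\varepsilon_k)$. Because the supports are disjoint, the series
$\phi(x,t)=\sum_k\pi_k(t)\phi_k(x)$ converges in $C^2$. Its sum vanishes to
second order on $\{t=0\}$, as each term does.

\step{SSQP follows this trajectory.}
Suppose that the $k$th iterate is $(x_k,t_k,v_k)$ with $\lambda_k=(1,0)$. There
$\nabla c_1=(x_k,0,-1)$ and $\tilde B_k=\diag((1+\sigma_k)^{-1},0,0)$. The
Rayleigh quotient of $\tilde B_k$ in the tangent direction $(1,0,x_k)$ is at
least $2/5$, so $\bar B_k=\tilde B_k$ satisfies (C1) and (C2). Without the
bounds, \eqref{eq:QP} with $\theta_k=1$ has the unique solution
\[
\Delta x=-(1+\sigma_k)(x_k+n_k),\qquad \Delta t=-t_k,\qquad
v_k+\Delta v=x_k^2/2+x_k\Delta x,\qquad \hat\lambda_k=(1,0).
\]
Since $|\Delta x|\le5/2$, this solution satisfies the bounds strictly. By
induction the method follows \eqref{eq:bad}. Lemma \ref{lem:comp}(a) gives
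$v_k\to0$, so Assumption \ref{ass:conv} holds. The same computation with
$\phi=0$ produces $\tilde x_k$, and Theorem \ref{thm:main} applies to that
smooth problem. Hence $\tilde x_k=O_p(k^{-1/2})$.

\step{The bias dominates.}
The gap $G_k=\tilde x_k-x_k$ satisfies $G_0=0$ and
\[
G_{k+1}=(1-a_k)G_k+\alpha_k|\sigma_kZ_k|+\alpha_k\beta_k\sigma_k\zeta_k.
\]
Since $ka_k\to3/4>2/3$, the last term contributes $O(k^{-2/3})$ to $G_k$, by
Lemma \ref{lem:comp}(a). The middle term is nonnegative, and
$\prod_{k/2\le j<k}(1-a_j)$ is bounded below by a positive constant. So for a
deterministic $\kappa>0$,
\[
G_k\ge\kappa\,k^{-1.1}\sum_{k/2\le i<k}|Z_i|-O(k^{-2/3}).
\]
By Lemma \ref{lem:noise}(b), $k^{1/3}n_k\dto\cN(0,1/2)$. The same limit holds
for $k^{1/3}Z_k$, so $\mathbb P(|Z_i|\le i^{-0.35})\to0$. By Markov's
inequality, with probability tending to one at least half of the terms in the
sum exceed $k^{-0.35}$. On this event $G_k$ is at least a constant multiple of
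$k^{-0.45}$, up to the $O(k^{-2/3})$ term. Hence
$\sqrt k\,x_k=\sqrt k\,(\tilde x_k-G_k)\to-\infty$ in probability. \qed

\end{document}
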